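# Horizon-Independent Guarantees for Feedback Min–Max Predictive Control With Accumulated Costs, Convex Constraints, and Additive Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feedback min–max model predictive control is posed on a scenario tree whose size is exponential in the horizon. This note bounds the loss from replacing the tree by an affine policy, for linear systems with $n$ measured states and additive polytopic uncertainty. The bounds depend on $n$ alone. For a sum of infinity norms, with zonotopic uncertainty centered at the origin and no hard constraints, one semidefinite program of polynomial size gives the min–max value and a policy within a factor $\sqrt{\pi n/2}$. Affine policies cannot guarantee less than $\sqrt{n/2}$. For arbitrary convex stage costs and constraints, affine policies match the min–max value once the uncertainty sets are contracted about suitable centers, by $O(n^{3/2})$ for zonotopes and by $O(n^{5/2})$ for general polytopes. With centers determined by the uncertainty sets, contractions of order $n$ and $n^2/\log n$, respectively, are necessary.**

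***Index Terms*—Affine policies, predictive control for linear systems, scenario trees, uncertain systems.**

## I. INTRODUCTION

A controller that plans against the worst disturbance should account for the fact that it will observe that disturbance and react. This is the principle of feedback min–max control [1], [2]. With a linear performance index, the problem can be solved explicitly [3], as one large linear program (LP) [4], or by the nested decomposition of Muñoz de la Peña, Alamo, Bemporad, and Camacho [5]. As pointed out in [5], decomposition leaves the exponential growth with the horizon in place. Sharing cuts between nodes [6] avoids enumerating the tree, but the standard iteration bounds for such methods are exponential in the state dimension [7].

The usual alternative is to make the inputs affine in the past disturbances [8]–[10]. Such policies are optimal for a class of scalar systems [11]. In higher dimension, approximation bounds are available under sign assumptions [12], [13]. They are expressed in the total number of uncertain parameters, which grows with the horizon. The loss can also be estimated numerically for a given instance [14], [15]. These results do not tell whether the advantage of the tree over an affine policy can grow without limit as the tree deepens.

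This note proves that, for additive uncertainty, it cannot. The result covers costs accumulated over the horizon, arbitrary convex constraints, and any initial state. It needs no stability, controllability, or symmetry assumption. For the performance index of [5], with centered zonotopic uncertainty and no hard constraints, the worst loss is determined to within a factor $\sqrt\pi$.

The main step builds multipliers for the whole tree from a few matrices per stage. Duality for linear policies supplies only second moments. We convert them into a Markov chain on the unit sphere of $\mathbb R^n$, which is effective against every nonlinear policy and keeps the multipliers bounded *in every scenario*. This boundedness is what accumulated costs and one-sided constraints require.

Several ingredients are borrowed. The semidefinite program (SDP) is of the type associated with Grothendieck's inequality [16]. Linear rules for multipliers appear in [14], and averaging over a dual sphere appears in convex body chasing [17]. Lemma 3 is standard $H_\infty$ theory [18]. Lemma 4 adapts the Hankel singular value bound on peak gains [19] to weighted time-varying systems.

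## II. PROBLEM FORMULATION

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad w_t\in W_t,\quad t=0,\dots,N-1,\tag{1}$$

where $x_t\in\mathbb R^n$ is measured, $x_0$ is given, and each $W_t$ is a nonempty polytope. Write $z_t=(x_t,u_t)$ for $t<N$, $z_N=x_N$, and $F_t=[A_t\ \ B_t]$.

A *policy* assigns $u_t$ as an arbitrary function of $w_0,\dots,w_{t-1}$, which can be recovered from the states. It is *affine* if these functions are affine, and *linear* if $u_t=\sum_{s<t}K_{ts}w_s$. The feedback min–max value is

$$J^*(W)=\inf_{\text{policies}}\ \sup_{w_t\in W_t}\ \sum_{t=0}^N\ell_t(z_t).\tag{2}$$

The stage costs $\ell_t$ are convex with values in $\mathbb R\cup\{+\infty\}$, so they include the constraints and the terminal region. By convexity, (2) is the value of the tree of extreme realizations [2], [4]. The infimum over affine policies is denoted by $J^{\rm aff}(W)$.

A *zonotope* is a set $c+G[-1,1]^m$. Boxes are examples. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For $\theta$ uniform on the unit sphere of $\mathbb R^n$, define $\gamma_n$ by

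$$\mathbb E|\theta^Tv|=|v|/\gamma_n\qquad\text{for all }v\in\mathbb R^n.\tag{3}$$

Then $\gamma_1=1$, $\gamma_2=\pi/2$, and $\gamma_3=2$. A standard Gaussian vector $g$ satisfies $\sqrt{2/\pi}=\mathbb E|g_1|=\mathbb E|g|/\gamma_n$, so

$$\gamma_n<\sqrt{\pi n/2}.\tag{4}$$

## III. MULTIPLIERS FOR THE WHOLE TREE

Fix matrices $G_t$, with columns $g_{tj}$, and outputs $y_t=C_tz_t$. Partition the entries of each $y_t$ into blocks. Let $y$ stack all the outputs, and let $y_b$ denote block $b$.

For $x_0=0$, $w_t=G_t\omega_t$, and a linear policy $K$, we have $y=M(K)\omega$, where $M(K)$ is affine in $K$. Consider the SDP

$$\Gamma=\inf_{K,D,Y,\alpha}\ \frac12\Big(\operatorname{tr}D+\sum_b\alpha_b\Big)\quad\text{s.t.}\quad\begin{bmatrix}D&M(K)^T\\ M(K)&Y\end{bmatrix}\succeq0.\tag{5}$$

Here $D$ is diagonal, $Y$ is block diagonal, and all diagonal entries of its block $Y_b$ equal $\alpha_b$. The size of (5) is polynomial in $N$ and in the dimensions of the data.

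*Lemma 1:* At a feasible point of (5), the objective is at least $\sum_b\|(M(K)\omega)_b\|_\infty$ whenever $\|\omega\|_\infty\le1$.

*Proof:* Choose each $a_b$ to be a signed coordinate vector such that this sum equals $a^TM\omega$. The matrix inequality gives

$$2a^TM\omega\le\omega^TD\omega+a^TYa\le\operatorname{tr}D+\sum_b\alpha_b.\qquad∎$$

The next lemma turns $\Gamma$ into a lower bound that holds for all policies.

*Lemma 2:* There are random vectors $\omega$ and $a$ of zero mean with the following properties.

1. The entries of $\omega$ lie in $\{-1,0,1\}$, and $\|a_b\|_1\le1$ for every block and every outcome.
2. For every $x_0$, all vectors $c_t$, and every policy, the outputs produced by $w_t=c_t+G_t\omega_t$ satisfy

$$\mathbb E\,a^Ty\ge\Gamma/\gamma_n.\tag{6}$$

*Proof:* *Step 1: Second moments.* Problem (5) is strictly feasible and bounded below. Its dual therefore has an optimal solution of value $\Gamma$. Regard this positive semidefinite matrix as the covariance of a centered random vector $(\hat\omega,-\hat a)$. The Lagrangian is then

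$$\tfrac12\Big(\operatorname{tr}D+\sum_b\alpha_b\Big)-\tfrac12\mathbb E\big[\hat\omega^TD\hat\omega+\hat a^TY\hat a\big]+\mathbb E\,\hat a^TM(K)\hat\omega .$$

Since its infimum over the primal variables is $\Gamma$:

- every entry of $\hat\omega$ has variance one;
- every $\mathbb E\,\hat a_b\hat a_b^T$ is diagonal with trace one;
- $\mathbb E\,\hat a^TM(K)\hat\omega=\Gamma$ for all $K$.

Let $\hat a_t$ be the part of $\hat a$ belonging to stage $t$, and put $\hat w_t=G_t\hat\omega_t$. Define $q_t$ and $e_t$ backwards by

$$q_N=C_N^T\hat a_N,\qquad\begin{bmatrix}q_t\\ e_t\end{bmatrix}=C_t^T\hat a_t+F_t^Tq_{t+1}.\tag{7}$$

Along a trajectory that starts at zero and is driven by $\hat w$,

$$\hat a^Ty=\sum_{t<N}q_{t+1}^T\hat w_t+\sum_{t<N}e_t^Tu_t .$$

The expectation equals $\Gamma$ for every linear policy. Hence

$$\mathbb E\,e_t\hat w_s^T=0\quad(s<t),\qquad\sum_{t<N}\mathbb E\,q_{t+1}^T\hat w_t=\Gamma.\tag{8}$$

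*Step 2: Reduction to $n$ dimensions.* Let $p_t$ be the entrywise $L^2$ projection of $q_t$ onto the linear span of the entries of $\hat w_0,\dots,\hat w_{t-1}$. In particular, $p_0=0$. With $+$ denoting the pseudoinverse, set

$$L_t=(\mathbb E\,p_tp_t^T)^{1/2},\quad\xi_t=L_t^+p_t,\quad T_t=\mathbb E\,\xi_{t+1}\xi_t^T,\quad\Xi_t=\mathbb E\,\hat a_t\xi_t^T .$$

Then $p_t=L_t\xi_t$ almost surely, $\mathbb E\,p_t\xi_t^T=L_t$, and $\mathbb E\,\xi_t\xi_t^T\preceq I$. The Cauchy–Schwarz inequality gives $\|T_t\|\le1$.

Multiply (7) on the right by $\xi_t^T$ and take expectations. The entries of $\xi_t$ belong to the spans that define both $p_t$ and $p_{t+1}$. Thus $q_t$ and $q_{t+1}$ can be replaced by $p_t$ and $p_{t+1}$, and $e_t$ drops out by (8). This gives

$$L_N=C_N^T\Xi_N,\qquad\begin{bmatrix}L_t\\0\end{bmatrix}=C_t^T\Xi_t+F_t^TL_{t+1}T_t.\tag{9}$$

For a block $b$ of stage $t$, a sign vector $\sigma$, and a unit vector $\theta$,

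$$\sigma^T(\Xi_t\theta)_b=\mathbb E\big[(\sigma^T\hat a_b)(\xi_t^T\theta)\big]\le1,\tag{10}$$

because both factors have second moment at most one. Finally, (8) and Cauchy–Schwarz give

$$\Gamma=\sum_{t,j}\mathbb E\big[(p_{t+1}^Tg_{tj})\hat\omega_{tj}\big]\le\sum_{t,j}|L_{t+1}g_{tj}|.\tag{11}$$

*Step 3: A chain on the sphere.* Take a singular value decomposition of $T_t$. Replace each singular value, which lies in $[0,1]$, by a random sign with that mean. The result is a random orthogonal matrix $O_t$ with $\mathbb E\,O_t=T_t$.

Let $\theta_0$ be uniform on the unit sphere, and let $\theta_0,O_0,\dots,O_{N-1}$ be independent. Put $\theta_{t+1}=O_t\theta_t$. Every $\theta_t$ is uniform on the sphere, and

$$\mathbb E[\theta_{t+1}\mid\theta_0,\dots,\theta_t]=T_t\theta_t .$$

Define

$$a_t=\Xi_t\theta_t,\qquad\omega_{tj}=\operatorname{sign}(\theta_{t+1}^TL_{t+1}g_{tj}),$$

with $\operatorname{sign}0=0$. Both have zero mean by symmetry, and property 1 follows from (10).

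Under any policy, $z_t$ takes finitely many values and is determined by $\theta_0,\dots,\theta_t$. Pairing (9) with $z_t$ and $\theta_t$ therefore gives, for $t<N$,

$$\mathbb E\,\theta_t^TL_tx_t=\mathbb E\,a_t^Ty_t+\mathbb E\,\theta_{t+1}^TL_{t+1}(x_{t+1}-w_t).$$

Also $\theta_N^TL_Nx_N=a_N^Ty_N$ and $L_0=0$. Summing over $t$ yields

$$\mathbb E\,a^Ty=\sum_{t<N}\mathbb E\,\theta_{t+1}^TL_{t+1}w_t.\tag{12}$$

The offsets $c_t$ contribute nothing, since $\mathbb E\,\theta_{t+1}=0$. By (3), the right side equals $\gamma_n^{-1}\sum_{t,j}|L_{t+1}g_{tj}|$. Now apply (11). ∎

The vector $L_t\theta_t$ is a multiplier for the state equation at a node. Nested decomposition [5] computes such multipliers node by node to form its cuts. Here one matrix generates them for an entire stage.

## IV. LINEAR PERFORMANCE INDEX

Suppose that there are no hard constraints and that

$$\sum_t\ell_t(z_t)=\sum_b\|y_b\|_\infty,\qquad W_t=G_t[-1,1]^{m_t}.\tag{13}$$

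This includes the index $\sum_{t<N}(\|Qx_t\|_\infty+\|Ru_t\|_\infty)+\|Px_N\|_\infty$ of [5], as well as indices based on 1-norms.

To account for $x_0$, prepend a stage $-1$ with zero state, no input, no cost, and $G_{-1}=x_0$. Let $\Gamma(x_0)$ be the value of (5) for this extended problem.

*Theorem 1:* Under (13), for every horizon and every initial state,

$$J^*(W)\le J^{\rm aff}(W)\le\Gamma(x_0)\le\gamma_nJ^*(W).$$

Every feasible point of the SDP provides an affine policy whose worst-case cost is at most its objective value.

*Proof:* Fixing $w_{-1}=x_0$ turns a linear policy for the extended problem into an affine policy for the original one. Lemma 1 then gives the last assertion and the middle inequality.

Now take any policy for $x_0$, with worst-case cost $J$. Its reflection $w\mapsto-u(-w)$ has the same worst-case cost from $-x_0$. Convex combinations of the two have cost at most $J$ from every point between $-x_0$ and $x_0$. The extended problem thus has a policy of cost at most $J$. For that policy, Lemma 2 gives

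$$\Gamma(x_0)/\gamma_n\le\mathbb E\,a^Ty\le\mathbb E\sum_b\|y_b\|_\infty\le J.\qquad∎$$

## V. CONVEX COSTS AND CONSTRAINTS

Each hard constraint has its own worst disturbance sequence. We therefore need to control the sum of the absolute entries of $M(K)$. In the next two lemmas all blocks are single entries, so that $Y=\operatorname{diag}(\alpha_i)$ and $D=\operatorname{diag}(\beta_j)$.

*Lemma 3:* Let $(K,D,Y)$ be strictly feasible in (5). There is a state feedback $u_t=K_t'x_t$ whose closed-loop matrix $M'$ satisfies $\|Y^{-1/2}M'D^{-1/2}\|\le1$.

*Proof:* Rescale the outputs and disturbances so that $Y$ and $D$ become identities. Then $\|M(K)\|<1$. Set $V_N(x)=|C_Nx|^2$ and, with $z=(x,u)$,

$$V_t(x)=\min_u\max_\omega\ \big\{|C_tz|^2-|\omega|^2+V_{t+1}(F_tz+G_t\omega)\big\}.$$

Assume that $V_{t+1},\dots,V_N$ are well-defined nonnegative quadratic forms, with the maxima attained. We claim that $V_{t+1}(G_t\omega)<|\omega|^2$ for $\omega\ne0$.

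Otherwise, apply against $K$ zero disturbances before time $t$, an offending $\omega$ at time $t$, and the maximizers afterwards. Since $z_0,\dots,z_t$ vanish, the output energy minus the disturbance energy is at least $V_{t+1}(G_t\omega)-|\omega|^2\ge0$. This contradicts $\|M(K)\|<1$.

The maximization at stage $t$ is therefore strictly concave. Its value is a nonnegative quadratic form in $z$, which has a minimizer $u=K_t'x$. This completes the induction. Under these gains,

$$|y_t|^2-|\omega_t|^2\le V_t(x_t)-V_{t+1}(x_{t+1}).$$

Summing from $x_0=0$ gives $|y|^2\le|\omega|^2$. ∎

*Lemma 4:* The matrix of Lemma 3 satisfies

$$\sum_{i,j}|M'_{ij}|\le n(\operatorname{tr}Y+\operatorname{tr}D).$$

*Proof:* Order the rows and columns chronologically. Partition $[0,\operatorname{tr}Y)$ into consecutive half-open intervals of lengths $\alpha_i$, and $[0,\operatorname{tr}D)$ into intervals of lengths $\beta_j$. On the product of the $i$th and $j$th intervals, define

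$$k(r,s)=M'_{ij}/(\alpha_i\beta_j),$$

and put $k=0$ elsewhere. Then $\iint|k|=\sum|M'_{ij}|$. The integral operator with kernel $k$ has $L^2$ norm $\|Y^{-1/2}M'D^{-1/2}\|\le1$.

Let $r_t$ and $s_t$ be the total lengths assigned to the rows and to the columns of stages before $t$. Put

$$\mathcal R_t=[r_t,\operatorname{tr}Y)\times[0,s_t).$$

By causality, $k$ vanishes outside the union of these rectangles. Under state feedback, disturbances before $t$ affect outputs from $t$ onwards only through $x_t$. The restriction of $k$ to $\mathcal R_t$ thus has rank at most $n$. Its singular value decomposition reads

$$k(r,s)=\sum_{l\le n}\mu_l\,\phi_l(r)\psi_l(s)\quad\text{on }\mathcal R_t,\tag{14}$$

with $0\le\mu_l\le1$ and step functions $\phi_l,\psi_l$ of unit $L^2$ norm.

Fix $\tau$. The line $r+s=\tau$ meets $\mathcal R_t$ at the values of $r$ in

$$\{r\ge r_t,\ r>\tau-s_t\}\cap\{r<\operatorname{tr}Y,\ r\le\tau\}.$$

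The first set is a half-line extending to $+\infty$, and the second does not depend on $t$. These intersections are therefore totally ordered by inclusion. A single rectangle thus contains all points of the line at which $k\ne0$.

By (14) and Cauchy–Schwarz, $\int|k(r,\tau-r)|\,dr\le n$. Integrating over $0\le\tau\le\operatorname{tr}Y+\operatorname{tr}D$ proves the lemma. ∎

*Theorem 2:* Let $W_t=c_t+G_t[-1,1]^{m_t}$ and $\kappa=2n\gamma_n$. Fix $x_0$ and any policy $\pi$. There is an affine policy such that, for all disturbances $w_s\in c_s+(W_s-c_s)/\kappa$ and every $t$, its vector $z_t$ lies in the convex hull of the values of $z_t$ under $\pi$ with $w_s\in W_s$.

*Proof:* Take the convex hull of the finitely many values of $z_t$ that $\pi$ produces when the entries of $\omega$ lie in $\{-1,0,1\}$. Write it as $\{z:H_tz\le h_t\}$, and stack these inequalities as $Hz\le h$.

Parametrize affine policies as $u_t=\bar u_t+\sum_{s<t}K_{ts}(w_s-c_s)$. Let $\bar z$ be the trajectory generated by $\bar u$ and $w_t=c_t$. Let $M^H(K)$ be the matrix of Section III for the outputs $H_tz_t$. It suffices to find $(\bar u,K)$ such that

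$$f_i(\bar u,K):=(H\bar z-h)_i+\frac1\kappa\sum_j|M^H_{ij}(K)|\le0\quad\text{for all }i.$$

Suppose that there is no such pair. The $f_i$ are convex and piecewise linear, so LP duality gives $\lambda\ge0$ and $\delta>0$ with

$$\sum_i\lambda_if_i(\bar u,K)\ge\delta\quad\text{for all }(\bar u,K).\tag{15}$$

Apply Section III to the outputs $y=\operatorname{diag}(\lambda)Hz$, with single-entry blocks. Run $\pi$ against the disturbances of Lemma 2. In every outcome, $Hz\le h$ and $1+a_i\ge0$. Since $\mathbb E\,a=0$,

$$0\ge\mathbb E\sum_i\lambda_i(1+a_i)(Hz-h)_i\ge\lambda^T(H\,\mathbb Ez-h)+\Gamma/\gamma_n.\tag{16}$$

Choose $\bar u=\mathbb E\,u$. Because $\mathbb E\,w_t=c_t$, we have $\bar z=\mathbb E\,z$.

For $\varepsilon>0$, take a strictly feasible point of (5) with objective at most $\Gamma+\varepsilon$. Lemmas 3 and 4 give a state feedback, hence a linear policy $K$, with

$$\sum_{i,j}\lambda_i|M^H_{ij}(K)|\le2n(\Gamma+\varepsilon).$$

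Together with (16), this gives $\sum_i\lambda_if_i(\bar u,K)\le\varepsilon/\gamma_n$. For small $\varepsilon$, this contradicts (15). ∎

For general polytopes we use John's theorem [20]. If $c_t+\mathcal E_t$ is the ellipsoid of largest volume inscribed in $W_t$, within its affine hull, then $W_t\subseteq c_t+n\mathcal E_t$. For centrally symmetric $W_t$, the point $c_t$ is the center of symmetry and $n$ can be replaced by $\sqrt n$. Write

$$W_t^\kappa=c_t+(W_t-c_t)/\kappa .$$

*Theorem 3:* Let $\rho=1$ if all $W_t$ are zonotopes. Otherwise, let $\rho=\sqrt n$ if they are all centrally symmetric, and $\rho=n$ if not. Put

$$\kappa=\sqrt{2\pi}\,\rho\,(n+1)^{3/2}.$$

For every system (1), every horizon, every $x_0$, and all convex stage costs and constraints,

$$J^{\rm aff}(W^\kappa)\le J^*(W).$$

For zonotopes, $\kappa=2(n+1)\gamma_{n+1}$ suffices. If the $\ell_t$ are polyhedral and $J^*(W)$ is finite, then, given the centers, one LP of polynomial size finds an affine policy with cost at most $J^*(W)$ on $W^\kappa$.

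*Proof:* First let the $W_t$ be zonotopes. Take a policy with worst-case cost at most $J<\infty$. Add a state $\eta$ and an input $v$, with $\eta_0=0$ and $\eta_{t+1}=\eta_t+v_t$. Extend the policy by $v_t=\ell_t(z_t)$. Its trajectories satisfy the convex stagewise constraints

$$\ell_t(z_t)\le v_t\quad(t<N),\qquad\eta_N+\ell_N(x_N)\le J.\tag{17}$$

Theorem 2, in dimension $n+1$, gives affine $u$ and $v$ that satisfy (17) on the sets contracted by $2(n+1)\gamma_{n+1}$. Summing (17) bounds the cost by $J$. By (4), the stated $\kappa$ is larger than this factor.

For the other cases, approximate the uniform distribution in (3) by a finitely supported one. This shows that, for each small $\delta>0$, there is a zonotope $\mathcal Z_t$ centered at zero with

$$(1-\delta)\mathcal E_t\subseteq\mathcal Z_t\subseteq\mathcal E_t .$$

Apply the first part to $c_t+\mathcal Z_t\subseteq W_t$. The resulting policy covers $W^\kappa$ whenever $(1-\delta)\kappa\ge2\rho(n+1)\gamma_{n+1}$. This holds for small $\delta$ because (4) is strict.

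For polyhedral data, minimize $J$ over affine $u$ and $v$, subject to (17) on $W^\kappa$. This is an affinely adjustable robust counterpart, which is an LP of polynomial size [8]. It does not involve the auxiliary sets $\mathcal Z_t$. We have shown that its value is at most $J^*(W)$. ∎

In particular, every initial state that is feasible for the scenario tree on $W$ is feasible for affine policies on $W^\kappa$.

## VI. EXAMPLES

### A. Range of Application

The example of [5] is a double integrator with a box of disturbances. Without its constraints, Theorem 1 determines its min–max value within a factor $\pi/2$ at every horizon. With them, Theorem 3 applies with $\kappa=12$.

The model of [5] also allows uncertain system matrices, and the theorems do not extend to that case. Take $x_0=1$, $x_1=w_0x_0$, $x_2=w_1x_1$, and $x_3=x_2+u_2$, with $|w_t|\le1$ and cost $|x_3|$. Then $J^*=0$, but no affine function of $(w_0,w_1)$ cancels $w_0w_1$ on any contracted square.

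### B. Sharpness of Theorem 1

The following construction restates the classical estimate for the projection constant of $\ell_1^n$ [21].

*Proposition 1:* For every $n$, there is a time-varying problem of the form (13), with one input and a scalar disturbance, such that $J^*\le1$ and $J^{\rm aff}\ge\sqrt{n/2}$.

*Proof:* Let $x_0=0$ and $A_t=I$. During the first $n$ steps, $B_t=0$ and $G_t$ runs through the coordinate vectors. Thus $x_n=\omega\in[-1,1]^n$. During the next $2^n$ steps, $G_t=0$ and $B_t$ runs through the vectors $\sigma\in\{-1,1\}^n$. The cost is

$$\sum_\sigma|u_\sigma|+\sqrt{n/2}\,\|x_N\|_\infty .$$

Writing $-\omega$ as a convex combination of the $\sigma$ gives a policy of cost one.

Averaging an affine policy with its reflection does not increase its worst-case cost, so we may assume $u_\sigma=k_\sigma^T\omega$. Let $\omega$ be uniform on $\{-1,1\}^n$. Then $\mathbb E\,\omega^Tx_N=n+\sum_\sigma\sigma^Tk_\sigma$. Khintchine's inequality $|k|\le\sqrt2\,\mathbb E|k^T\omega|$ [22] gives

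$$n\le n\,\mathbb E\|x_N\|_\infty+\sqrt{2n}\,\mathbb E\sum_\sigma|u_\sigma| .$$

The right side is $\sqrt{2n}$ times the expected cost. ∎

### C. Necessary Contractions

Let $W$ be the convex hull of the first $m\ge2$ coordinate vectors of $\mathbb R^n$, where $n=m+k+1$ and $k\ge1$. Choose any center $c\in W$, and put $W^\kappa=c+(W-c)/\kappa$ for $\kappa\ge1$.

*Proposition 2:* There is a time-invariant single-input system with polyhedral constraints that is feasible on $W$ for every horizon. If it admits a feasible affine policy on $W^\kappa$ for every horizon, then

$$\kappa\ge\frac m4\Big(\frac{3k}{5\Lambda}-1\Big),\qquad\Lambda=C_0(1+\ln m),$$

where $C_0$ is an absolute constant.

Taking $m=2$ gives $\kappa=\Omega(n)$ for a segment, which is a zonotope. Taking $m=\lfloor n/2\rfloor$ gives $\kappa=\Omega(n^2/\log n)$ for a simplex.

*Proof:* *Step 1: A filter.* Put $\varepsilon_j=100^{-j}$. Let $h_t=0$ for $t\le0$ and

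$$h_t=\sum_{j=1}^k(-1)^j\varepsilon_j(1-\varepsilon_j)^{t-1}\qquad(t\ge1).$$

Up to sign, the $j$th term is a geometric distribution of mean $1/\varepsilon_j$. It has mass at least $4/5$ on $(0.1/\varepsilon_j,\,10/\varepsilon_j]$. These intervals are disjoint, so $\|h\|_1\ge3k/5$.

On $|\zeta|=1$, the transfer function is $\sum_j(-1)^j\varphi_j$, where $\varphi_j=\varepsilon_j/(\zeta-1+\varepsilon_j)$. With $\delta=|\zeta-1|$,

$$|\zeta-1+\varepsilon_j|^2=\varepsilon_j^2+(1-\varepsilon_j)\delta^2 .$$

Use $|\varphi_j-1|\le\delta/\varepsilon_j$ when $\varepsilon_j\ge\delta$, and $|\varphi_j|\le2\varepsilon_j/\delta$ otherwise. Summing the geometric series bounds the transfer function by $7$. Moreover, for $t\ge1$,

$$t^2|h_{t+1}-h_t|\le2\sum_j(\varepsilon_jt)^2e^{-\varepsilon_jt},$$

which is bounded independently of $k$ and $t$.

We use the Calderón–Zygmund theorem on $\mathbb Z$ [23], combined with interpolation, in the following form. If a summable kernel has transfer function bounded by $C$ and satisfies $|h_{t+1}-h_t|\le C/(1+t^2)$, then convolution with it has norm at most $C_1/(p-1)$ on $\ell^p$ for $1<p\le2$. The constant $C_1$ depends only on $C$.

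Take $p=1+1/(1+\ln m)$ and $C_0=eC_1$. Let $\nu_0,\dots,\nu_{N-1}\in[0,1]$ have mean $\bar\nu$. Hölder's inequality and $m^{1-1/p}\le e$ give

$$\sum_{t<N}|(h*\nu)_t|\le\frac{C_1}{p-1}N\bar\nu^{1/p}\le\Lambda N\Big(\bar\nu+\frac1m\Big).\tag{18}$$

*Step 2: The system.* Choose a coordinate $i\le m$ in which $c$ is at most $1/m$. All states start at zero. The first $m$ states store the latest disturbance, and $\nu_t$ denotes the $i$th of them. The next $k$ states realize $y=h*\nu$. The last state obeys

$$\eta_{t+1}=\eta_t+u_t-\Lambda\nu_t .$$

The constraints are $|y_t|\le u_t$ for $t<N$ and $\eta_N\le\Lambda N/m$. By (18), the policy $u_t=|y_t|$ is feasible on $W$.

*Step 3: Affine policies.* Restrict the disturbances to an edge of $W^\kappa$ that contains its $i$th vertex. Each $\nu_t$ with $t\ge1$ then ranges over an interval of length $1/\kappa$, with midpoint $\nu^\circ\le1/m+1/(2\kappa)$.

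Consider a feasible affine policy, and fix $t$. Average the constraints $u_t\ge\pm y_t$ at the two sequences

$$\nu_s=\nu^\circ\pm\operatorname{sign}(h_{t-s})/(2\kappa),\qquad s\ge1 .$$

At the constant sequence $\nu^\circ$, this gives $u_t\ge(2\kappa)^{-1}\sum_{s=1}^{t-1}|h_s|$. Insert this bound into the terminal constraint, divide by $N$, and let $N\to\infty$. We obtain

$$\frac{\|h\|_1}{2\kappa}-\Lambda\Big(\frac1m+\frac1{2\kappa}\Big)\le\frac\Lambda m .$$

Rearranging and using $\|h\|_1\ge3k/5$ proves the claim. ∎

## VII. CONCLUSION

Under additive polytopic uncertainty, the advantage of the full scenario tree over affine policies is bounded in terms of the state dimension alone. For sums of infinity norms, with centered zonotopes and no hard constraints, the worst cost ratio lies between $\sqrt{n/2}$ and $\sqrt{\pi n/2}$. For arbitrary convex stage costs and constraints, a contraction of the uncertainty that is polynomial in $n$ suffices at every horizon. Its exact order remains open. It lies between $n$ and $n^{3/2}$ for zonotopes, and between $n^2/\log n$ and $n^{5/2}$ for general polytopes.
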